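# Near-Linear-Time Posterior Generation for Partially Observed Stochastic Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning of reaction kinetics from sparse and noisy measurements has had to trade speed against correctness. Methods built on the Markov jump process have a cost that grows polynomially with the system size $\Omega$. Fast methods, such as RAPTOR-GEN of Xu and Xie (2025), replace that process by a restarted linear noise approximation (LNA). We show that the trade-off can be avoided. For a fixed network with analytic rates and a stable LNA filter, we construct an algorithm that processes $n$ observations in $n\,\mathrm{polylog}(n\Omega/\delta)$ arithmetic operations. It then generates independent samples, at polylogarithmic cost each, within expected total variation distance $\delta$ of the posterior of the exact jump process. The guarantee holds for every true parameter and for $n/\delta$ up to $\exp(c\Omega^{1/3})$. It needs no identifiability, log-concavity or warm start. We also determine the range of validity of the restarted LNA itself. Its posterior error is $O(\sqrt{n/\Omega})$, and this error can tend to one as soon as $n/\Omega\to\infty$.

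**Key words:** stochastic reaction networks, linear noise approximation, sequential Bayesian learning, posterior sampling, computational complexity

## 1. Introduction

A stochastic reaction network (SRN) describes a bioprocess through the molecular events that drive it. Its kinetic parameters must be learned from noisy measurements of a few species at a few times. The likelihood of such data is a sum over hidden molecular counts, and the number of relevant states grows as a power of the system size $\Omega$. Simulation does not remove the difficulty, since about $\Omega$ reactions occur per unit of time.

Xu and Xie (2025) proposed RAPTOR-GEN as a rapid posterior generator for this problem. Its first component, the pKG-LNA metamodel, restarts a Gaussian approximation at every observation and yields a closed-form likelihood. Its second component, LD-LNA, replaces the resulting posterior by the Gaussian determined by its mode and Hessian. Their theory concerns the second step. It leaves open whether the output is close to the posterior of the network that produced the data.

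*This paper constructs a rapid posterior generator whose guarantee refers to the exact jump process.* The contributions are as follows.

- **Posterior generation (Theorem 4, the main result).** The exact posterior can be sampled to accuracy $\delta$ after $n\,\mathrm{polylog}(n\Omega/\delta)$ operations. The data may come from many batches or from one very long trajectory. The posterior may be multimodal or lie along a curved ridge.
- **An enhanced metamodel (Theorem 1).** Up to an $L^1$ error $n(CD^3/\Omega)^{D/6}$, the exact likelihood equals the restarted LNA likelihood times a correction. The correction is computed from a product of $n$ matrices acting on polynomials of degree less than $D$. The constant $C$ does not depend on the time horizon.
- **The range of validity of the restarted LNA (Theorems 2 and 3).** The uncorrected metamodel gives the right posterior when $n\ll\Omega$. When $n\gg\Omega$, the output of RAPTOR-GEN can be asymptotically singular to the exact posterior, already for one species.

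The numbers of species and parameters are fixed throughout, and the exponents of the logarithms depend on them.

Section 2 reviews related work and Section 3 states the problem. Section 4 develops the enhanced metamodel, and Section 5 uses it to analyze the original one. Section 6 presents the generator and Section 7 concludes. All proofs are in the Supplemental Material.

## 2. Literature Review

**Inference with the Exact Model.** Particle Markov chain Monte Carlo (Andrieu et al. 2010, Golightly and Wilkinson 2011) simulates every reaction. The exact simulator of Petrack and Doty (2025) lowers the cost per unit of time to about $\sqrt\Omega$. Finite state projection (Munsky and Khammash 2006) must retain at least of order $\Omega^{d/2}$ states for $d$ species. The simulation-free method of Li et al. (2026) converges to the exact posterior as its constraints exhaust the state space. To our knowledge, no earlier posterior sampler for this model has a cost guarantee that is polylogarithmic in $\Omega$.

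**Linear Noise Approximation and Its Refinements.** The LNA is the leading term of van Kampen's (1961) expansion. Kurtz (1971) justified it on bounded time intervals, and Grunberg and Del Vecchio (2023) gave error bounds at stationarity. The restarted LNA likelihood is due to Fearnhead et al. (2014), who supported it by simulation. It is an extended Kalman filter, whose state estimates for small-noise diffusions were analyzed by Picard (1991) and Mbouandi Njiasse et al. (2025).

Multiplying a Gaussian or Poisson weight by a polynomial is a classical device. It has been used for filters (Sorenson and Stubberud 1968, Luo and Yau 2013), for diffusion likelihoods (Aït-Sahalia 2002), and for the master equation (Engblom 2009, Thomas and Grima 2015). Our contribution here is an error bound for the law of the whole data set that is explicit in the degree, the system size and the number of observations.

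**Polynomial Surrogates and Posterior Sampling.** Nickl and Wang (2024) obtain polynomial-time sampling in nonlinear models from local curvature and a good initialization. Vacher et al. (2025) treat multimodal targets in fixed dimension at a cost polynomial in the smoothness constant, which here is of order $n\Omega$. We borrow three ideas from other work. Truncating the logarithm of a zero-free function is the method of Barvinok (2016). Deducing analyticity of matrix products from an invariant cone goes back to Ruelle (1979). Polynomial log-likelihood surrogates appear in Huggins et al. (2017). For a different approach to sampling semialgebraic sets, see Dabbene et al. (2014).

## 3. Problem Statement

### 3.1. Jump Process Model of the SRN

The network has $d$ species and finitely many reaction vectors $\nu_k\in\mathbb Z^d$. The concentration $s_t\in\Omega^{-1}\mathbb N^d$ is a nonexplosive process that jumps by $\nu_k/\Omega$ at rate $\Omega v_k(s_t;\theta)$. The parameter $\theta$ lies in a fixed closed cube $\Theta\subset\mathbb R^{N_\theta}$. We take $\Omega\ge1$ and write
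$$\epsilon=\Omega^{-1/2},\qquad J=\sum_k\nu_k(\nabla v_k)^\top,\qquad V=\sum_kv_k\nu_k\nu_k^\top .$$

The data come from independent batches. Each batch starts from the lattice distribution with weights proportional to the density of $\mathcal N(m_0(\theta),\epsilon^2\Gamma_0(\theta))$. We number all observations $h=1,\dots,n$, batch after batch. Let $\Delta_h$ be the time since the previous observation of the batch, or since its start. The observations are
$$y_h=G_hs_{t_h}+\epsilon\,\Sigma_h(\theta)^{1/2}\xi_h,\tag{1}$$
where $G_h$ has at most $d$ rows and the $\xi_h$ are independent standard Gaussian vectors. Matrix square roots are always Cholesky factors.

**Assumption 1.** There are a constant $K\ge1$ and a compact set $\mathcal K\subset[1/K,\infty)^d$ such that the following hold.

(a) The functions $v_k,m_0,\Gamma_0,\Sigma_h$ are holomorphic and bounded by $K$ on the complex $1/K$-neighborhood of $\mathcal K\times\Theta$.

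(b) On $\mathcal K\times\Theta$ we have $V,\Gamma_0,\Sigma_h\succeq I/K$.

(c) $|G_h|\le K$ and $\Delta_h\le K$. Also $\Delta_h\ge1/K$, unless $h$ is the first observation of a batch.

Mass-action, Michaelis–Menten and Monod rates satisfy (a). The condition on $V$ holds for positive rates once conservation laws have been used to eliminate redundant species. The ingredients may depend on $\Omega$, and $m_0,\Gamma_0$ on the batch, as long as $K$ does not. In particular, measurement noise larger than $\epsilon$ is covered by rescaling $y_h$ and $G_h$.

Constants $c,C>0$ depend only on $K$, $\Theta$ and the reaction vectors. They may change from line to line.

### 3.2. Likelihood-based Bayesian Inference

Let $p_\theta(y)$ be the exact density of $y=(y_1,\dots,y_n)$. For a prior $\pi$, our target is $\pi(\theta\mid y)\propto\pi(\theta)p_\theta(y)$.

The restarted LNA starts each batch at $(m_0,\Gamma_0)$. Between observations it solves
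$$\dot m=\sum_k\nu_kv_k(m),\qquad \dot\Gamma=J(m)\Gamma+\Gamma J(m)^\top+V(m).\tag{2}$$
Let $(m_h^-,\Gamma_h^-)$ be the value just before observation $h$. With the innovation $\iota_h=y_h-G_hm_h^-$ and $S_h=G_h\Gamma_h^-G_h^\top+\Sigma_h$, the recursion restarts from
$$m_h=m_h^-+\Gamma_h^-G_h^\top S_h^{-1}\iota_h,\qquad \Gamma_h=\big((\Gamma_h^-)^{-1}+G_h^\top\Sigma_h^{-1}G_h\big)^{-1}.\tag{3}$$
The pKG-LNA likelihood is
$$q_\theta(y)=\prod_{h=1}^n\mathcal N(\iota_h;0,\epsilon^2S_h).$$
If the recursion breaks down, we put $\iota_h=y_h$ and $S_h=I$ from then on. Thus $q_\theta$ is a probability density. Under it, the standardized innovations $z_h=\epsilon^{-1}S_h^{-1/2}\iota_h$ are independent standard Gaussian vectors.

**Assumption 2.** For every $\theta\in\Theta$, every batch and all data, $m_t\in\mathcal K$ and $\Gamma_t\preceq KI$ as long as the innovations processed so far in the batch satisfy $|\iota_h|\le1/K$.

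This is a deterministic condition on the rate equation. Proposition 1 verifies it in the two standard experimental designs.

**Proposition 1.** *Suppose that Assumption 1 holds, and let $\phi_t$ be the flow of the rate equation. Suppose that there are constants $H_0$ and $\varrho>0$ such that one of the following holds for all $\theta$. Then Assumption 2 holds after enlarging $K$.*

*(i) Short batches. Each batch has at most $H_0$ observations, and during the batch the $\varrho$-ball around $\phi_t(m_0)$ stays in $\mathcal K$.*

*(ii) Batches of any length. A compact forward-invariant set $\mathcal K_0$ contains $m_0$. The flow keeps the $\varrho$-neighborhood of $\mathcal K_0$ inside $\mathcal K$ and returns it to $\mathcal K_0$ between any two consecutive observations. For $s$ in this neighborhood and $h,h+H_0$ in the same batch,*
$$\sum_{j=h+1}^{h+H_0}\big|G_j\nabla\phi_{t_j-t_h}(s)u\big|^2\ge\varrho|u|^2\quad\text{for all }u .$$

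Case (i) puts no condition on which species are measured. Case (ii) does not require nearby trajectories to converge, so it allows oscillatory and chaotic kinetics.

## 4. Restarted LNA with Polynomial Enhancement

### 4.1. The Master Equation in the LNA Frame

We keep the recursion (2)–(3) and use it as a moving coordinate system. At the start of each interval, set $W=\Gamma^{1/2}$ and solve
$$\dot W=JW+\tfrac12VW^{-\top}.$$
Then $W_tW_t^\top=\Gamma_t$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. We represent functions on the lattice $\Omega^{-1}\mathbb Z^d$ as
$$u_t(s)=\frac{\epsilon^d}{\det W_t}\,\varphi(w)F_t(w),\qquad s=m_t+\epsilon W_tw.\tag{4}$$
The LNA corresponds to $F_t=1$.

Abbreviate $v_k=v_k(m_t)$, and put
$$b_k=W_t^{-1}\nu_k,\qquad \tilde v_k(w)=v_k(m_t+\epsilon W_tw),\qquad l_k(w)=\nabla v_k(m_t)\cdot W_tw,$$
$$\mathcal D_kF=(b_k\cdot w)F-\partial_{b_k}F,\qquad T_k^xF(w)=e^{x\,b_k\cdot w-x^2b_k\cdot b_k/2}F(w-xb_k).$$
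A jump moves $w$ by $\epsilon b_k$. Substituting (4) in the master equation therefore gives $\partial_tF=\mathcal L_tF$, where
$$\mathcal L_tF=\sum_k\Big\{\epsilon^{-2}(T_k^\epsilon-1)(\tilde v_kF)-\mathcal D_k\big[(\epsilon^{-1}v_k+l_k+\tfrac12v_k\,b_k\cdot w)F\big]\Big\}.\tag{5}$$
The first term comes from the jumps. The second comes from the motion of the frame, whose velocity is
$$W^{-1}(\epsilon^{-1}\dot m+\dot Ww)=\sum_kb_k\big(\epsilon^{-1}v_k+l_k+\tfrac12v_k\,b_k\cdot w\big).$$
We split $\mathcal L_t=\mathcal A_t+\mathcal B_t$, where $\mathcal A_t$ is the Ornstein–Uhlenbeck operator
$$\mathcal A_tF=\tfrac12\sum_kv_k\big(\partial_{b_k}^2F-(b_k\cdot w)\partial_{b_k}F\big).$$

### 4.2. Bayesian Updating of the Enhanced Metamodel

Fix an integer $D\ge1$. Let $\mathcal P$ be the space of polynomials in $w$ of degree less than $D$, and let $\Pi$ be Taylor truncation at $w=0$ onto $\mathcal P$. Write $\gamma(F)=\int F\varphi$. Between observations we solve the linear ODE
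$$\partial_tF=\mathcal A_tF+\zeta\,\Pi\mathcal B_tF\quad\text{on }\mathcal P.\tag{6}$$
The metamodel uses $\zeta=1$. Other values of $\zeta\in\mathbb C$ are needed in Section 6.

Let $U_h(\zeta)$ be the solution operator of (6) over the interval that ends at observation $h$. When $h$ opens a batch, $U_h(\zeta)$ first replaces $F$ by the constant $\gamma(F)$.

Multiplying (4) by the observation density updates the Gaussian factor by (3). It changes the polynomial only through the change of frame $w\mapsto a_h+B_hw$, where
$$a_h=\epsilon^{-1}(W_h^-)^{-1}(m_h-m_h^-),\qquad B_h=(W_h^-)^{-1}\Gamma_h^{1/2}.$$
We therefore define
$$A_h(\zeta)F=\big(U_h(\zeta)F\big)(a_h+B_h\,\cdot\,),\qquad \Lambda_\theta(\zeta)=\gamma\big(A_n(\zeta)\cdots A_1(\zeta)1\big).\tag{7}$$
The enhanced likelihood is $q_\theta\Lambda_\theta(1)$. The matrices have dimension $\binom{D-1+d}{d}$, whatever the value of $\Omega$.

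**Theorem 1 (Accuracy of the Enhanced Metamodel).** *Suppose that Assumptions 1 and 2 hold. There are constants $c_0,C$ with the following property. Put*
$$z_*=c_0\Omega^{1/6},\qquad \mathcal G_\theta=\{y:\max_h|z_h|\le z_*\},\qquad \varepsilon_D=n\Big(\frac{CD^3}{\Omega}\Big)^{D/6}.$$
*If $\varepsilon_D\le1$, then for every $\theta\in\Theta$ we have $\Lambda_\theta(1)>0$ on $\mathcal G_\theta$, and*
$$\int\big|p_\theta-q_\theta\Lambda_\theta(1)\mathbf 1_{\mathcal G_\theta}\big|\,dy\le\varepsilon_D.$$
*The same bound holds with $\mathcal G_\theta'=\{y:\max_h|z_h|\le z_*/4\}$ in place of $\mathcal G_\theta$.*

A fixed degree thus handles any number of observations polynomial in $\Omega$. A degree proportional to $\Omega^{1/3}$ gives the error $n\exp(-c\Omega^{1/3})$.

The horizon does not enter $C$ for the following reason. The reaction noise contracts the nonconstant part of $F$ and enlarges the complex ball on which that part is small. An observation shifts the ball by less than this gain. Hence $F$ stays close to a constant for all time.

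**Remark 1.** The proof also controls the joint law of the data and the current state. The representation (4) therefore tracks the latent species to the same accuracy.

## 5. Finite-Sample Analysis of the pKG-LNA Metamodel

Under $q_\theta$, the correction (7) is nearly a martingale with relative increments of size $\epsilon$. This gives a guarantee for the uncorrected metamodel. Write $\pi_{\rm LNA}(\theta\mid y)\propto\pi(\theta)q_\theta(y)$, and let $d_{\rm TV}$ denote total variation distance.

**Theorem 2 (Finite-Sample Bound).** *Suppose that Assumptions 1 and 2 hold. For all $n$, $\Omega$ and $\theta\in\Theta$,*
$$\int|p_\theta-q_\theta|\,dy\le C\sqrt{n/\Omega}.$$
*Consequently, for every prior, if $\theta\sim\pi$ and $y\sim p_\theta$, then*
$$\mathbb E\,d_{\rm TV}\big(\pi_{\rm LNA}(\cdot\mid y),\pi(\cdot\mid y)\big)\le C\sqrt{n/\Omega}.$$

The threshold $n\asymp\Omega$ cannot be improved.

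**Example 1.** One species is produced at rate $v_1=\theta^2$ and removed at rate $v_2=s^2$, with $\nu_1=1$ and $\nu_2=-1$. The prior is uniform on $[1,2]$, and $m_0=\theta$, $\Gamma_0=\theta/2$. Each of $n$ batches is observed once, at time $1$, with $G_h=\Sigma_h=1$. Proposition 1(i) applies.

**Theorem 3 (Failure Beyond the Threshold).** *In Example 1, let $\theta\sim\pi$ and $y\sim p_\theta$. If $\Omega\to\infty$ and $n/\Omega\to\infty$, then*
$$d_{\rm TV}\big(\pi_{\rm LNA}(\cdot\mid y),\pi(\cdot\mid y)\big)\to1\quad\text{in probability}.$$
*The same holds for the LD-LNA Gaussian at the global mode of $\pi_{\rm LNA}$.*

The LNA misplaces the mean by an amount of order $1/\Omega$, while the posterior has width $(n\Omega)^{-1/2}$. Collecting more data eventually exposes this bias.

## 6. Algorithm Development

### 6.1. A Polynomial Surrogate for the Log-Posterior

An accurate likelihood does not yet give a fast sampler, because the posterior may occupy a fraction of $\Theta$ as small as a power of $1/(n\Omega)$. We need a description of the log-posterior that is valid on cubes of fixed size. The function $\log\Lambda_\theta(1)$ does not provide one, since we control it only for $y\in\mathcal G_\theta$.

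We use instead its Taylor polynomial in $\zeta$, together with a penalty:
$$\lambda(\theta)=\sum_{j=1}^D\frac1{j!}\,\partial_\zeta^j\log\Lambda_\theta(\zeta)\Big|_{\zeta=0},$$
$$\ell(\theta)=\log\pi(\theta)+\log q_\theta(y)+\lambda(\theta)-\sum_{h=1}^n\Big(\frac{4\,z_h\cdot z_h}{z_*^2}\Big)^{D^3}.\tag{8}$$
The function $\lambda$ is computed in one pass over the data, by evaluating (7) modulo $\zeta^{D+1}$. The penalty is an analytic substitute for the indicator of $\mathcal G_\theta$. Around every plausible parameter, $\ell$ is holomorphic on a ball whose radius does not depend on $n$ or $\Omega$. It can therefore be replaced by a polynomial of polylogarithmic degree.

### 6.2. Convergence and Complexity Analysis

We work in the real-number model. An arithmetic operation, a comparison, an exponential, a logarithm and a uniform random draw each have unit cost.

**Assumption 3.** The prior has a density, and $\log\pi$ satisfies Assumption 1(a). The functions $\log\pi,m_0,\Gamma_0,\Sigma_h$ can be evaluated in $K$ operations. The Taylor coefficients of $v_k(\cdot\,;\theta)$ at a given point, up to order $N\ge1$, can be computed in $KN^K$ operations.

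Rational rates and uniform priors satisfy this assumption. The constants $C_1$ and $\sigma_1$ below, and the size of the cubes, are fixed in EC.7.

> **Algorithm 1. Posterior generator for the jump process.**
>
> **Input:** data $y$, system size $\Omega$, accuracy $\delta\in(0,1/2)$.
>
> 1. Set $L=\log(n\Omega/\delta)$ and $D=\lceil C_1L\rceil$. Partition $\Theta$ into congruent cubes of a fixed small size.
> 2. Run (2)–(3) at the center of each cube. Keep the cube if $\max_h|\iota_h|\le\sigma_1/2$, and discard it if some $|\iota_h|>\sigma_1$. In between, either decision is allowed.
> 3. On each kept cube, evaluate $\ell$ on the equispaced grid with $D^5+1$ points per axis. Let $P$ be the interpolating polynomial.
> 4. Use Lemma EC.4 to draw samples from the density $\hat\pi(\cdot\mid y)$ proportional to $e^P$ on the kept cubes. If no cube is kept, sample uniformly from $\Theta$.

**Theorem 4 (Rapid Posterior Generation).** *Suppose that Assumptions 1–3 hold. There is a constant $C$ such that the following hold whenever $\Omega\ge CL^3$.*

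*(a) For all data, Steps 1–3 can be carried out in $CnL^C$ operations, including the numerical solution of all ODEs. Each independent sample then takes at most $CL^C$ operations in expectation.*

*(b) For every $\theta_0\in\Theta$,*
$$\mathbb E_{y\sim p_{\theta_0}}\,d_{\rm TV}\big(\hat\pi(\cdot\mid y),\pi(\cdot\mid y)\big)\le\delta.$$

**Remark 2.** Theorem 4 is a complexity result. Its exponents are large and have not been optimized. The component closest to practical use is (7) at a small fixed degree, which can replace the pKG-LNA likelihood inside an existing sampler.

## 7. Concluding Remarks

The restarted LNA gives reliable posteriors while the number of observations is small compared with the system size, and in general no further. Used as a coordinate system, it yields the exact likelihood up to a stretched-exponentially small error over very long horizons. The exact posterior can then be generated at a cost nearly linear in the data and polylogarithmic in the system size.

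Three questions remain open. The first is the treatment of species with low copy numbers and of noiseless observations, both of which Assumption 1 excludes. The second is whether sparsity of the network can make the cost polynomial in the numbers of species and parameters. The third is how the enhanced metamodel performs numerically at moderate $\Omega$, which we have not tested.

---

# Supplemental Material

## EC.1. Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb C^d$ and its operator norm. The product $a\cdot b=a^\top b$ involves no conjugation. For a power series $F$, put
$$|F|_j=\frac1{j!}\sup_{|u_1|,\dots,|u_j|\le1}|\partial_{u_1}\cdots\partial_{u_j}F(0)|,\qquad \|F\|_r=\sum_{j\ge0}r^j|F|_j,$$
where the $u_i$ range over $\mathbb C^d$. The Leibniz and binomial formulas give
$$\|FF'\|_r\le\|F\|_r\|F'\|_r,\qquad \|F(a+B\,\cdot)\|_r\le\|F\|_{|a|+|B|r},\qquad |\partial_bF|_{j-1}\le j|b||F|_j.\tag{EC.1}$$
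A standard Gaussian vector $\xi$ of dimension at most $d$ has $(\mathbb E|\xi|^j)^{1/j}\le\sqrt{d+j}$. Hence, for $F\in\mathcal P$ and $r'\ge r$,
$$\|F\|_{r'}\le(r'/r)^D\|F\|_r,\qquad |\gamma(F)|\le\|F\|_{\sqrt{d+D}}.\tag{EC.2}$$

Let $f$ be a joint probability density of $(\theta,y)$, and let $g\ge0$ be integrable. Write $f(y),g(y)$ for their marginals. Then
$$f(y)\,\|f(\cdot\mid y)-g(\cdot\mid y)\|_{L^1}\le\|f(\cdot,y)-g(\cdot,y)\|_{L^1}+|f(y)-g(y)|.$$
Integrating over $y$ gives
$$\mathbb E_f\,d_{\rm TV}\big(f(\cdot\mid y),g(\cdot\mid y)\big)\le\|f-g\|_{L^1}.\tag{EC.3}$$

## EC.2. Proof of Proposition 1

*Proof.* Consider a path that follows the rate equation and jumps by at most $\varrho_1$ at observation times. For small $\varrho_1$ it stays in $\mathcal K$. This follows from Grönwall's inequality in case (i) and from the return property in case (ii).

In case (i), and before observation $H_0+1$ of a batch in case (ii), Grönwall's inequality also bounds $\Gamma_t$, because (3) only decreases it.

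For later times in case (ii), uniform continuity shows that the observability inequality holds along the path with $\varrho/2$, provided $\varrho_1$ is small. The matrix $\Gamma_t$ is the error covariance of the Kalman filter for the system linearized along the path. It is therefore dominated by the error covariance of the least-squares estimator based on the last $H_0$ observations, which is uniformly bounded.

So $\Gamma_t\preceq K'I$ along every such path, for a constant $K'$. By (3), the next jump is then at most a constant times $|\iota_h|$. It is at most $\varrho_1$ when the innovation threshold is small enough, and induction on $h$ completes the proof. ∎

## EC.3. Stability of the Polynomial Factor

Wherever Assumption 2 applies, we also have $\Gamma_t\succeq cI$. Indeed, $\Gamma_h^-\succeq cI$ because of the noise accumulated over $\Delta_h\ge1/K$, or because of $\Gamma_0$ when $h$ opens a batch. Then $\Gamma_h\succeq cI$ by (3), and (2) preserves such a bound, up to a constant, over a time $K$.

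Call an interval *tame* if the following hold throughout it, where $\theta,m_t,W_t$ may be complex:

- $(m_t,\theta)$ is within $1/(2K)$ of $\mathcal K\times\Theta$;
- $|W_t|\le K_1$ and $|W_t^{-1}|\le K_1$;
- the Hermitian part of $\tilde V_t=W_t^{-1}VW_t^{-\top}=\sum_kv_kb_kb_k^\top$ is at least $I/K_1$.

We fix $K_1\ge1$ so large that the intervals covered by Assumption 2 satisfy these conditions with $K_1/2$.

For real $\theta$, put $N_h=S_h^{-1/2}G_hW_h^-$. Then $|N_h|\le1$, and (3) gives
$$a_h=N_h^\top z_h,\qquad B_hB_h^\top=I-N_h^\top N_h.\tag{EC.4}$$
In particular, $|a_h|\le|z_h|$ and $|B_h|\le1$.

**Lemma EC.1.** *There are constants $c_1\in(0,1/4)$, $\kappa\in(0,1)$, $\rho\in(1/2,1)$ and $C$ with the following property. Let $\Omega\ge C$ and $D\le c_1\min(r,\Omega^{1/6})^2$. Put $\eta=\epsilon r^3$ if $r\le\Omega^{1/6}$, and $\eta=r^D$ otherwise. On a tame interval, every $F\in\mathcal P$ satisfies the following.*

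*(a) If $r\le\Omega^{1/3}$, then $\|\mathcal B_tF\|_r\le C\epsilon r^3\|F\|_r$.*

*(b) $U_h(0)1=1$. If $F(0)=0$, then $\|U_h(0)F\|_{(1+2\kappa)r}\le\rho\|F\|_r$.*

*(c) If $|\zeta|\eta\le1$, then $\|(U_h(\zeta)-U_h(0))F\|_{(1+2\kappa)r}\le C|\zeta|\eta\|F\|_r$. Moreover, the solution of (6) satisfies $\|F_t\|_r\le C\|F\|_r$ throughout the interval.*

*Proof.* (a) For each $k$, put $\chi_0=\tilde v_k$, $\chi_1=\chi_0-v_k$ and $\chi_2=\chi_1-\epsilon l_k$. Since $\partial_xT_k^x=T_k^x\mathcal D_k$, Taylor's formula in (5) gives
$$\mathcal B_tF=\sum_k\Big\{\epsilon^{-1}\mathcal D_k(\chi_2F)+\tfrac12\mathcal D_k^2(\chi_1F)+\tfrac\epsilon2\int_0^1(1-x)^2\,T_k^{x\epsilon}\mathcal D_k^3(\chi_0F)\,dx\Big\}.$$
Here $r\ge1$ and $\epsilon r$ is small. By Cauchy's estimates, $\chi_i$ and its derivatives up to order three have $\|\cdot\|_{2r}$ at most $C(\epsilon r)^i$.

Put $r'=r+\epsilon\max_k|b_k|$. Since $D\le r^2$, (EC.1) and (EC.2) give $\|\mathcal D_k^jF\|_{r'}\le Cr^j\|F\|_r$ for $j\le3$. The rule $\mathcal D_k(\chi F)=\chi\mathcal D_kF-(\partial_{b_k}\chi)F$ then yields
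$$\|\mathcal D_k^j(\chi_iF)\|_{r'}\le C(\epsilon r)^ir^j\|F\|_r.$$
Finally, $\|T_k^{x\epsilon}F'\|_r\le C\|F'\|_{r'}$ for $0\le x\le1$. Each of the three terms is therefore at most $C\epsilon r^3\|F\|_r$.

(b) Clearly $\mathcal A_t1=0$. Let $F_t$ solve (6) with $\zeta=0$, with time measured from the start of the interval. Then
$$F_{t+x}(w)=F_t\big((I-\tfrac x2\tilde V_t)w\big)+\tfrac x2\sum_kv_k\partial_{b_k}^2F_t(w)+O(x^2).$$
With $\mu=1/(8K_1)$, tameness gives $|I-\frac x2\tilde V_t|\le1-4\mu x+O(x^2)$ as $x\downarrow0$.

Put $r_t=re^{\mu t}$ and $X_j=r_t^j|F_t|_j$. For small $c_1$, the upper right derivatives satisfy
$$\dot X_j\le-3\mu jX_j+Cr^{-2}(j+1)(j+2)X_{j+2}\le-3\mu jX_j+\mu(j+2)X_{j+2}.$$
Let $X=\sum_{j\ge1}X_j$. Summing gives $\dot X\le-2\mu\sum_jjX_j$, while $\dot X_0\le2\mu X_2$. Hence $X(t)\le e^{-2\mu t}X(0)$, and both $X_0+X$ and $2X_0+X$ are nonincreasing. If $F(0)=0$, then
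$$\|F_t\|_{r_t}=\tfrac12(2X_0+X)+\tfrac12X\le\tfrac12(1+e^{-2\mu t})\|F\|_r.$$
This proves (b) when $h$ does not open a batch, with $1+2\kappa=e^{\mu/K}$ and $\rho=(1+e^{-2\mu/K})/2$.

If $h$ opens a batch, then $U_h(0)F=\gamma(F)$. For $F(0)=0$ and small $c_1$, (EC.2) bounds this constant by $r^{-1}\sqrt{d+D}\,\|F\|_r\le\frac12\|F\|_r$.

(c) Since $X_0+X$ is nonincreasing, the evolution with $\zeta=0$ is nonexpansive in the moving norm $\|\cdot\|_{r_t}$. In this norm, $\Pi\mathcal B_t$ has norm at most $C\eta$. For $r\le\Omega^{1/6}$ this follows from (a). For larger $r$, apply (a) at radius $\Omega^{1/6}$ and then (EC.2).

The Dyson series therefore bounds the difference of the two evolutions by $e^{C|\zeta|\eta}-1$, which gives both claims. If $h$ opens a batch, the evolution starts from a constant, so we may use the initial radius $(1+2\kappa)r$. ∎

**Lemma EC.2.** *Let $r\ge\sqrt{d+D}$. Let $A_h^0$ and $A_h$ be linear maps on $(\mathcal P,\|\cdot\|_r)$ such that*
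$$A_h^01=1,\qquad \|A_h^0g\|_r\le\rho\|g\|_r\ \text{ whenever }g(0)=0,\qquad \|A_h-A_h^0\|\le\frac{1-\rho}{16}.$$
*Then $F_h=A_h\cdots A_11$ has the form $\alpha_h(1+g_h)$, where*
$$g_h(0)=0,\qquad \|g_h\|_r\le\tfrac18,\qquad |\alpha_h/\alpha_{h-1}-1|\le\tfrac18.$$
*Moreover, $\gamma(F_n)$ has a logarithm of modulus at most $n$ that depends holomorphically on the $A_h$.*

*Proof.* We use induction from $\alpha_0=1$ and $g_0=0$. Write $A_h(1+g_{h-1})=1+f$. Then
$$\|f\|_r\le\frac\rho8+\frac98\cdot\frac{1-\rho}{16}\le\frac18.$$
We have $\alpha_h/\alpha_{h-1}=1+f(0)$ and $g_h=(f-f(0))/(1+f(0))$. So for every $r'\le r$,
$$\|g_h\|_{r'}\le\frac{\|f\|_{r'}-|f(0)|}{1-|f(0)|}\le\|f\|_{r'}.\tag{EC.5}$$
The required logarithm is the sum of the principal logarithms of the ratios $\alpha_h/\alpha_{h-1}$ and of $1+\gamma(g_n)$. ∎

By (EC.1), the two lemmas combine as follows.

**(S)** Let $\Omega,r,D$ be as in Lemma EC.1. Suppose that all intervals are tame, $|a_h|\le\kappa r$, $|B_h|\le1+\kappa$ and $|\zeta|\eta\le c_2$, where $c_2<1$ is a small constant. Then Lemma EC.2 applies to $A_h^0=A_h(0)$ and $A_h=A_h(\zeta)$.

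## EC.4. Proof of Theorem 1

*Proof.* Put $R=(c_2/2)^{1/3}\Omega^{1/6}$ and $z_*=\kappa R$. If the constant in $\varepsilon_D$ is large, then $\varepsilon_D\le1$ forces $\Omega$ to be large and $D\le c_1R^2$.

Fix $\theta$. Let $\mathcal G_h$ be the event that $|z_1|,\dots,|z_h|$ are all below the chosen threshold, which is $z_*$ or $z_*/4$. On this event, induction gives $|\iota_j|\le C\epsilon R\le1/K$ for $j\le h$, so Assumption 2 applies. By (EC.4), statement (S) holds up to step $h$ with $r=R$ and $|\zeta|\le2$. In particular, $\Lambda_\theta(1)>0$ on $\mathcal G_n$.

From now on take $\zeta=1$, and put $\tau=(\sqrt D/R)^D+e^{-cR^2}$ with a small constant $c$. The inequality $e^{-x}\le(D/2x)^{D/2}$ shows that any constant multiple of $\tau$ is at most $(CD^3/\Omega)^{D/6}$. It therefore suffices to prove the bound $Cn\tau$ when $n\tau$ is small.

We first treat the process that is frozen on leaving $\mathcal K'$, the closed $1/(2K)$-neighborhood of $\mathcal K$. Its rates are at most $C\Omega$, and its forward semigroup is a contraction on $\ell^1(\Omega^{-1}\mathbb Z^d)$.

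*Step 1: Lattice sums.* For $F\in\mathcal P$ and complex $w$,
$$|F(w)|\le\max(1,|w|/R)^D\|F\|_R\le e^{|w|^2/8}\|F\|_R.\tag{EC.6}$$
Shifting the contour shows that the Fourier transform of $\varphi F$ at frequency $x$ is at most $Ce^{-2|x|^2/5}\|F\|_R$. In the variable $w$, the lattice has covolume $\epsilon^d/\det W$, and its nonzero dual vectors have length at least $c/\epsilon$. For $u$ as in (4), Poisson summation gives
$$\Big|\sum_su(s)-\gamma(F)\Big|\le Ce^{-c\Omega}\|F\|_R.\tag{EC.7}$$
Let $u_h$ be the function (4) just after update $h$. By Lemma EC.2 and (EC.7),
$$\|F_h\|_R\le2\|u_h\|_{\ell^1}\quad\text{on }\mathcal G_h.\tag{EC.8}$$
At the start of a batch, the exact model replaces $u$ by its total mass times the initial law. By (EC.7) and Gaussian tail bounds, replacing $F$ by $\gamma(F)$ reproduces this with error at most $Ce^{-c\Omega}\|F\|_R$.

*Step 2: Prediction.* Work on $\mathcal G_{h-1}$. We bound the residual of $u_t$ in the forward equation.

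For $|w|\le R$, the residual is given by (4) with $(I-\Pi)\mathcal B_tF_t$ in place of $F_t$. By Lemma EC.1(a),
$$|(I-\Pi)\mathcal B_tF_t(w)|\le C(|w|/R)^D\|F_t\|_R.$$
Since $|w|^De^{-|w|^2/4}\le D^{D/2}$, this region contributes at most $C(\sqrt D/R)^D\|F_t\|_R$ in $\ell^1$.

For $|w|>R$, we bound the time derivative and the jump terms separately. We have $\|\partial_tF_t\|_R\le CR^2\|F_t\|_R$, and the first derivatives of $F_t$ in $w$ have norm at most $R\|F_t\|_R$. At fixed $s$, we have $|\partial_tw|\le C(\epsilon^{-1}+|w|)$. With (EC.6), each term is therefore at most $C\Omega\epsilon^de^{-|w|^2/4}\|F_t\|_R$. The sum over this region is at most $Ce^{-cR^2}\|F_t\|_R$.

By Duhamel's formula, Lemma EC.1(c) and Step 1, the exact evolution of $u_{h-1}$ differs from the predicted function $u_h^-$ by at most $C\tau\|F_{h-1}\|_R$ in $\ell^1$. The exact evolution conserves mass, so (EC.7) also gives
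$$|\gamma(U_h(1)F_{h-1})-\gamma(F_{h-1})|\le C\tau\|F_{h-1}\|_R.\tag{EC.9}$$

*Step 3: Update.* Gaussian conjugacy gives the identity
$$u_h^-(s)\,\mathcal N(y_h;G_hs,\epsilon^2\Sigma_h)=\mathcal N(\iota_h;0,\epsilon^2S_h)\,u_h(s).$$
If $y_h$ is generated by (1) from the state $m_h^-+\epsilon W_h^-w$, then $|z_h|\le|w|+|\xi_h|$. By (EC.6), discarding the values of $y_h$ that exceed the threshold removes absolute mass at most $Ce^{-cR^2}\|F_{h-1}\|_R$.

*Step 4: Accumulation.* Let $\mu_h$ be the joint density of $(y_1,\dots,y_h,s_{t_h})$ in the frozen model. Put
$$\hat\mu_h=\mathbf 1_{\mathcal G_h}\,q_\theta(y_1,\dots,y_h)\,u_h,\qquad E_h=\|\mu_h-\hat\mu_h\|_{L^1},\qquad E_0=0.$$
The map from $\mu_{h-1}$ to $\mu_h$ is a Markov operator, so it is an $L^1$ contraction. Steps 2 and 3 and (EC.8) give
$$E_h\le E_{h-1}+C\tau\|\hat\mu_{h-1}\|_{L^1}\le E_{h-1}+C\tau(1+E_{h-1}).$$
Hence $E_n\le Cn\tau$. Summing over $s$ and using (EC.7) proves the required bound for the frozen model.

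*Step 5: Removing the freezing.* Apply Step 4 to a single batch with $n'$ observations. If the batch has been frozen, its last state lies outside $\mathcal K'$. By (EC.6) and (EC.8), $\hat\mu_{n'}$ has absolute mass at most $Ce^{-c\Omega}$ there. The batch is therefore frozen with probability at most $Cn'\tau$. Summing over batches, the original and frozen models agree except with probability $Cn\tau$. ∎

## EC.5. Proof of Theorem 2

*Proof.* We may assume that $n/\Omega$ is small. Take $D=6$, so that $\tau\le C\epsilon^2$. Expectations are taken under $q_\theta$. Then $z_h$ is standard Gaussian and independent of the past, while $U_h$, $N_h$ and $B_h$ are determined by the past.

Fix a constant $r$ with $D\le c_1r^2$ and $\kappa r\ge\sqrt{d+2D}$. We have $r\le R$ because $\Omega$ is large. Put
$$\beta_h=\|g_h\|_r\mathbf 1_{\mathcal G_h},\qquad f_h=\big(U_h(1)(1+g_{h-1})-1\big)\mathbf 1_{\mathcal G_{h-1}}.$$
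Lemma EC.1 gives $\|f_h\|_{(1+2\kappa)r}\le\rho\beta_{h-1}+C\epsilon$. By (EC.5) and (EC.1), $\beta_h\le\|f_h\|_{r+|z_h|}$. Minkowski's inequality gives
$$\mathbb E\big[\|f_h\|_{r+|z_h|}^2\,\big|\,\text{past}\big]^{1/2}\le\|f_h\|_{r+\sqrt{d+2D}}\le\rho\beta_{h-1}+C\epsilon.$$
Hence $\beta_h$ and $\|f_h\|_{r+|z_h|}$ are $O(\epsilon)$ in $L^2$, uniformly in $h$.

On $\mathcal G_{h-1}$, define
$$Y_h=\frac{\gamma(F_h)}{\gamma(F_{h-1})}-1=\frac{\gamma\big(f_h(a_h+B_h\,\cdot)\big)-\gamma(g_{h-1})}{1+\gamma(g_{h-1})},$$
and put $Y_h=0$ elsewhere. The preceding bounds give $\mathbb EY_h^2\le C\epsilon^2$.

Let $\xi$ be an independent standard Gaussian vector. By (EC.4), $a_h+B_h\xi$ is standard Gaussian given the past. So the conditional mean of $\gamma(F_h)$ is $\gamma(U_h(1)F_{h-1})$, and (EC.9) gives $|\mathbb E[Y_h\mid\text{past}]|\le C\epsilon^2$.

On $\mathcal G_n$, Lemma EC.2 gives $1+Y_h\ge1/2$, and $\Lambda_\theta(1)=\prod_h(1+Y_h)$. By orthogonality of martingale differences,
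$$\mathbb E\big[|\log\Lambda_\theta(1)|\mathbf 1_{\mathcal G_n}\big]\le\mathbb E\Big|\sum_hY_h\Big|+C\sum_h\mathbb EY_h^2\le C(\epsilon\sqrt n+n\epsilon^2).$$
The complement of $\mathcal G_n$ has probability at most $Cne^{-cR^2}$. Using $(1-x)_+\le|\log x|$ and Theorem 1,
$$\tfrac12\int|p_\theta-q_\theta|=\int(q_\theta-p_\theta)_+\le\mathbb E\big(1-\Lambda_\theta(1)\mathbf 1_{\mathcal G_n}\big)_++Cn\epsilon^2\le C\epsilon\sqrt n.$$
The posterior bound follows from (EC.3). ∎

## EC.6. Proof of Theorem 3

*Proof.* Put $X_t=s_t-\theta$. All moments are finite, since the count is at most its initial value plus a Poisson process. The drift of $X$ is $-X(s+\theta)$, and $s+\theta\ge1$. For small $\epsilon$, the generator applied to $X^4$ is therefore at most $-X^4+C\epsilon^4$. Thus $\mathbb E_\theta X_t^4\le C\epsilon^4$, and the first two moment equations read
$$\tfrac{d}{dt}\mathbb E_\theta X=-2\theta\,\mathbb E_\theta X-\mathbb E_\theta X^2,\qquad \tfrac{d}{dt}\mathbb E_\theta X^2=-4\theta\,\mathbb E_\theta X^2+2\theta^2\epsilon^2+O(\epsilon^3).$$
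By (EC.7), the initial moments are $0$ and $\epsilon^2\theta/2$, up to exponentially small errors. Hence, uniformly in $\theta$,
$$\mathbb E_\theta X_1^2=\tfrac12\theta\epsilon^2+O(\epsilon^3),\qquad \mathbb E_\theta X_1=-\tfrac14(1-e^{-2\theta})\epsilon^2+O(\epsilon^3).$$
The sample mean $\bar y$ therefore satisfies
$$\Omega(\theta-\bar y)=\tfrac14(1-e^{-2\theta})+O_{\mathbb P}\big(\epsilon+\sqrt{\Omega/n}\big).$$
The leading term exceeds $1/5$. Let $\mathcal I=\{\vartheta:\Omega|\vartheta-\bar y|\le1/10\}$. Then $\mathbb E\,\pi(\mathcal I\mid y)=\mathbb P(\theta\in\mathcal I)\to0$.

Under the metamodel at $\vartheta$, the observations are independent $\mathcal N(\vartheta,\epsilon^2S(\vartheta))$ with $S(\vartheta)=1+\vartheta/2$. Put
$$\hat S=\frac\Omega n\sum_h(y_h-\bar y)^2,\qquad \psi=\log S+\hat S/S.$$
The moment bounds give $\hat S-S(\bar y)\to0$ in probability, so $\psi'(\bar y)\to0$. With $x=\Omega(\vartheta-\bar y)$, uniformly on $\Theta$,
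$$\log\frac{q_\vartheta(y)}{q_{\bar y}(y)}=-\frac n{2\Omega}\Big\{\psi'(\bar y)x+\Big(\frac1{S(\vartheta)}+O_{\mathbb P}(\epsilon^2)\Big)x^2\Big\}.$$
With probability tending to one, $\mathcal I\subset\Theta$, and the expression in braces is at least $x^2/4$ for $|x|\ge1/10$ and at most $10^{-4}$ for $|x|\le1/100$. Since $n/\Omega\to\infty$, it follows that $\pi_{\rm LNA}(\mathcal I\mid y)\to1$.

The same display places the global mode at $x=o_{\mathbb P}(1)$. Direct differentiation shows that the second derivative of $\log q_\vartheta$ there is $-n\Omega(1/S+o_{\mathbb P}(1))$. In the variable $x$, the LD-LNA Gaussian thus has mean $o_{\mathbb P}(1)$ and variance $O_{\mathbb P}(\Omega/n)$. Its mass on $\mathcal I$ also tends to one. ∎

## EC.7. Proof of Theorem 4

We need two more lemmas. The first continues the restarted LNA to complex parameters, uniformly in time.

**Lemma EC.3.** *There are constants $\sigma_1,\sigma_2\in(0,1/K]$ with the following property. Suppose that at $\theta_1\in\Theta$ all innovations satisfy $|\iota_h|\le\sigma_1$. Run the recursion at a complex $\theta$, and add a complex error to each $m_h^-$ and $W_h^-$. Suppose that $|\theta-\theta_1|$ and all errors are at most $\sigma\le\sigma_2$.*

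*Then $m_t$ and $W_t$ depend holomorphically on $\theta$ and the errors, and stay within $C\sigma$ of their unperturbed values at $\theta_1$. In particular, all intervals are tame, $|B_h|\le1+\kappa$, and $|a_h|+|z_h|\le C\sqrt\Omega$.*

*Proof.* The map from $(m_{h-1},\Gamma_{h-1})$, $\theta$ and the errors to $(m_h,\Gamma_h)$ is holomorphic on a ball of fixed radius around the reference point, and its displacement there is bounded. If $h$ opens a batch, the map does not involve the previous state.

Otherwise, let $\Phi$ be the derivative of the flow over the interval, and put $M=\Gamma_h(\Gamma_h^-)^{-1}\Phi$. At the reference point, differentiating (2)–(3) gives
$$dm_h=M\,dm_{h-1}+O\big(\sigma_1(|dm_{h-1}|+|d\Gamma_{h-1}|)\big),\qquad d\Gamma_h=M\,d\Gamma_{h-1}M^\top+O(|dm_{h-1}|).$$
We have $\Gamma_h^--\Phi\Gamma_{h-1}\Phi^\top\succeq cI$ and $\Gamma_h\preceq\Gamma_h^-\preceq KI$. So for some constant $\rho_1<1$,
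$$M\Gamma_{h-1}M^\top\preceq\rho_1^2\,\Gamma_h(\Gamma_h^-)^{-1}\Gamma_h\preceq\rho_1^2\,\Gamma_h.$$
With $W_h=\Gamma_h^{1/2}$, this says that $|W_h^{-1}MW_{h-1}|\le\rho_1$.

Measure deviations at step $h$ by the norm $|W_h^{-1}dm|+c_3|W_h^{-1}d\Gamma\,W_h^{-\top}|$. Choose $c_3$ small, and then $\sigma_1$ much smaller. The derivative then has norm at most some constant $\rho_2<1$. The actual deviations $x_h$ satisfy
$$x_h\le\rho_2x_{h-1}+Cx_{h-1}^2+C\sigma.$$
For small $\sigma_2$, induction gives $x_h\le C'\sigma$ for all $h$. The remaining claims follow from analytic dependence within each interval, after decreasing $\sigma_2$. ∎

The second lemma uses quantifier elimination in the following form (Renegar 1992; Basu et al. 2006, Chapters 11 and 14). Consider a first-order formula over the reals with a fixed total number of variables, of length at most $N$, involving polynomials of degree at most $N$. An equivalent quantifier-free formula, of length and degree $N^{O(1)}$, can be computed with $N^{O(1)}$ arithmetic operations and comparisons.

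**Lemma EC.4.** *Fix a finite partition of $\Theta$ into cubes, and let $N\ge2$. On a nonempty collection of these cubes, let $P$ be given by real polynomials of degree at most $N$ in each variable, with $|P|\le e^N$. Put $P=-\infty$ elsewhere. Then the density proportional to $e^P$ can be sampled exactly in $N^{O(1)}$ expected operations.*

*Proof.* Rescale so that $\Theta=[0,1]^p$, where $p=N_\theta$. Bisection and quantifier elimination give a number $P^*\in[\sup P,\sup P+1]$. Put $f=e^{P-P^*}$. Markov's inequality for polynomials gives $|\nabla P|\le CN^2e^N$ on each cube of the collection. Hence $\int f\ge2^{-N_0}$ for an integer $N_0=O(N)$.

Let $f_p$ be $f$ rounded up to the set $\{1,2^{-1},\dots,2^{-N_0}\}$. Then $f\le f_p$ and $\int f_p\le3\int f$.

For $j=p,\dots,1$ and $x\in[0,1]^{j-1}$, define $f_{j-1}(x)$ as the largest product $2^{-i}2^{-i'}$, with $0\le i,i'\le N_0$, such that $f_j(x,\cdot)\ge2^{-i}$ on some open subinterval of $[0,1]$ of length $2^{-i'}$. The choice $i=N_0$, $i'=0$ is always admissible, so $f_{j-1}$ takes values in the same set.

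The superlevel sets of $f_{j-1}$ are defined from those of $f_j$ with two quantified variables. After $p$ rounds of elimination, all these sets have quantifier-free descriptions of size and degree $N^{O(1)}$. In particular, $\{t:f_j(x,t)\ge2^{-i}\}$ is a union of at most $N_1=N^{O(1)}$ intervals. Each has length at most $2^{i+1}f_{j-1}(x)$. Therefore
$$f_{j-1}(x)\le\int_0^1f_j(x,t)\,dt\le2N_1(N_0+1)f_{j-1}(x).$$

Given $x$, use Sturm bisection to enclose the breakpoints of $f_j(x,\cdot)$ in intervals of total length at most $2^{-N_0}$. Raise the function to $1$ on these intervals. This gives an explicit step function $\tilde f_j(x,\cdot)\ge f_j(x,\cdot)$ with integral at most $N_2f_{j-1}(x)$, where $N_2=4N_1(N_0+1)$.

Draw the coordinates one after another from the normalized functions $\tilde f_j$. The density $\psi$ of this proposal is known at the sampled point, and
$$\psi\ge\prod_{j=1}^p\frac{f_j}{N_2f_{j-1}}\ge\frac f{N_2^pf_0}.$$
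Accept with probability $f/(N_2^pf_0\psi)$. Since $f_0\le\int f_p\le3\int f$, each trial succeeds with probability at least $1/(3N_2^p)$. ∎

Now we prove Theorem 4.

*Proof.* Take $C_1\ge4$, to be enlarged in Step 5. If the constant in $\Omega\ge CL^3$ is then large enough, $L$ and $D$ are large and $\varepsilon_D\le n2^{-D}\le1$. Choose the diameter of the cubes to be at most $2^{-N_\theta-1}\sigma_2$ and small compared with $\sigma_1$.

*Step 1: Screening.* If $y\in\mathcal G_\theta$, then the innovations at $\theta$ are at most $C\epsilon R\le\sigma_1/4$. By Lemma EC.3, those at the center of the cube containing $\theta$ are at most $\sigma_1/2$. So that cube is kept.

*Step 2: Polynomial approximation.* Let $\theta_1$ be the center of a kept cube, and let $\theta$ be complex with $|\theta-\theta_1|\le\sigma_2$. By Lemma EC.3, statement (S) holds with $r=\Omega$ and $|\zeta|\le\Omega^{-D-1}$. On this disc, $|\log\Lambda_\theta(\zeta)|\le n$. Cauchy's estimates give
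$$|\lambda(\theta)|\le2n\Omega^{D(D+1)}\le e^{D^3}.\tag{EC.10}$$
Also $|\log q_\theta|\le Cn\Omega$, and the penalty is at most $n(C\Omega)^{D^3}$ in modulus. Hence $\ell$ is holomorphic on this ball, with $|\ell|\le e^{D^4}$.

Put $N=D^5$. On the cube, the Taylor polynomial of $\ell$ of degree $N$ has error at most $2e^{D^4}2^{-(N_\theta+1)(N+1)}$. Equispaced tensor interpolation has Lebesgue constant at most $2^{N_\theta N}$. If the grid values are computed within $e^{-D^6}$, it follows that
$$|P-\ell|\le2^{-D}\quad\text{on every kept cube.}\tag{EC.11}$$

*Step 3: Cost.* Fix a grid point and an observation interval. We need $m_h^-$, $W_h^-$ and the coefficients of $\zeta^0,\dots,\zeta^D$ in $U_h(\zeta)$. They solve an ODE system of dimension $D^{O(1)}$.

By Cauchy's existence theorem, $m_t$ and $W_t$ extend to complex times within a fixed distance of the interval. There, for $|\zeta|\le1$, the linear equation (6) has coefficients of norm $O(D)$ at the radius $r=\sqrt{D/c_1}$. The solution and its sensitivity to initial values are thus bounded by $\exp(D^{O(1)})$. The Taylor series method, with $O(1)$ steps and $D^{O(1)}$ terms, gives error at most $e^{-D^7}$. By Assumption 3 and truncated power series arithmetic, this costs $D^{O(1)}$ operations. The remaining operations in (3), (7) and (8) are exact and cost $D^{O(1)}$ per observation.

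We must check that these local errors are not amplified over the $n$ steps. The computed value of $\ell$ is the exact output of the recursion with the errors added to $m_h^-$, $W_h^-$ and $U_h(\zeta)$. Multiply all the errors by a complex number $\omega$ with $|\omega|\le e^{D^7/2}$. They remain negligible in the norms of Step 2, because changing norms costs only a factor $\Omega^{O(D)}$.

Lemmas EC.2 and EC.3 therefore still apply, so the output is holomorphic in $\omega$ and bounded by $e^{D^4}$. By the Schwarz lemma, its values at $\omega=0$ and $\omega=1$ differ by at most $2e^{D^4-D^7/2}\le e^{-D^6}$.

For the screening, we stop at the first computed innovation above $3\sigma_1/4$. Lemma EC.3, applied to the preceding observations, shows that this rule meets the specification of Algorithm 1.

There are $O(1)$ cubes and $D^{O(1)}$ grid points. Together with Lemma EC.4, this proves (a).

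*Step 4: Accuracy on average over the prior.* Let $g(\theta,y)$ equal $e^{P(\theta)}$ on kept cubes and zero elsewhere. Put
$$f(\theta,y)=\pi(\theta)q_\theta(y)\Lambda_\theta(1)\mathbf 1_{\mathcal G_\theta}(y).$$
For $y\in\mathcal G_\theta$, statement (S) holds with $r=R$ and $|\zeta|\le2$, as shown in EC.4. Since $\Lambda_\theta(0)=1$, Cauchy's estimates give $|\lambda(\theta)-\log\Lambda_\theta(1)|\le n2^{-D}$. Step 1 and (EC.11) now give the following.

- On $\mathcal G_\theta'$, the penalty is at most $n4^{-D^3}$, so $|g-f|\le Cn2^{-D}f$.
- On $\mathcal G_\theta\setminus\mathcal G_\theta'$, the penalty is nonnegative, so $g\le Cf$. By the two bounds of Theorem 1, $f$ has integral at most $2\varepsilon_D$ over this set.
- Off $\mathcal G_\theta$, the penalty is at least $4^{D^3}$. By (EC.10), $g\le\pi q_\theta\exp(1+e^{D^3}-4^{D^3})\le2^{-D}\pi q_\theta$.

With Theorem 1, these bounds give $\|g-\pi p_\theta\|_{L^1}\le Cn2^{-D}$. Write $Z(y)$ for the total variation distance in (b). By (EC.3),
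$$\int\mathbb E_\theta Z\,\pi(\theta)\,d\theta\le Cn2^{-D}.$$

*Step 5: Accuracy for a fixed true parameter.* Couple the frozen models at $\theta$ and $\theta_0$. Their initial laws, and their observation laws given the state, differ by at most $C\Omega|\theta-\theta_0|$ in total variation. Their jump rates differ by at most $C\Omega|\theta-\theta_0|$, over a total time of at most $Kn$. With Step 5 of EC.4, this gives
$$d_{\rm TV}(p_\theta,p_{\theta_0})\le Cn\Omega|\theta-\theta_0|+Cn2^{-D}.$$
For $x\le1$, the ball of radius $x$ around $\theta_0$ has prior mass at least $cx^{N_\theta}$. Averaging over this ball and using $0\le Z\le1$,
$$\mathbb E_{\theta_0}Z\le Cn\Omega x+Cx^{-N_\theta}n2^{-D}.$$
Take $x=\delta/(2Cn\Omega)$. The first term equals $\delta/2$. The second is at most $\delta/2$ when $C_1$ is a sufficiently large constant. This proves (b). ∎
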